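\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\allowdisplaybreaks

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\LL{\mathcal{L}}
\def\MM{\mathcal{M}}
\def\eps{\varepsilon}
\def\leq{\leqslant}
\def\geq{\geqslant}
\def\d{\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The value of zero-sum stochastic games with the risk-sensitive average criterion, without ergodicity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} We prove that a zero-sum stochastic game with the risk-sensitive average (upper limit) criterion has a value whenever the risk parameter $\theta$ is positive. The state space is Borel, the costs are nonnegative and may be unbounded, and the only further hypotheses are compact action sets and the usual strong or weak continuity. No irreducibility, ergodicity, stability or small-cost condition is imposed. The maximizer has an optimal policy, and the minimizer has a stationary $\eps$-optimal policy for each initial state. The sign condition is sharp: we construct a countable game with two actions that has no value for any $\theta\leq0$. If the costs are bounded, strong continuity holds, and the transition laws are uniformly absolutely continuous with respect to one probability measure, we obtain a uniform value and stationary $\eps$-saddle points for every $\theta\neq0$. This covers all games with finitely many states, compact action sets and continuous data, a class in which the risk-neutral uniform value can fail to exist. For that class we also give an algorithm with a stopping rule.

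\section{Introduction}

In a zero-sum stochastic game \cite{S53}, two players jointly control a Markov process, and player 1 pays a cost to player 2 at each stage. The risk-sensitive average criterion evaluates the accumulated cost $S_n$ through the growth rate of $\EE e^{\theta S_n}$. Player 1 is risk-averse when $\theta>0$. The first question about such a game is whether it has a value.

So far this question has been answered under recurrence hypotheses. Basu and Ghosh \cite{BG14} treated countable state spaces, B\"auerle and Rieder \cite{BR17} Borel state spaces, and Ghosh et al.\ \cite{GGPP23} unbounded costs. Finite games were studied by Cavazos-Cadena and Hern\'andez-Hern\'andez \cite{CH19}, and semi-Markov games by Bhabak and Saha \cite{BS23} and by Chen and Guo \cite{CG25}. These works solve the Shapley equation, and to do so they impose irreducibility, communication or stability conditions, sometimes together with a bound on $\theta$. Recently, Chen, Guo, Guo and Zhang \cite{CGGZ25} gave algorithms for finite irreducible games. They approximate the value for every $\theta>0$ and compute $\eps$-saddle points when $\theta$ is below a threshold determined by their irreducibility coefficient.

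Much less is known without recurrence. With finitely many states, there are results for one player \cite{R84,CH05} and for turn-based games with finitely many actions \cite{AGGG19}. Bolte, Gaubert and Vigeral \cite{BGV15} proved that the finite-horizon growth rates converge when the state space is finite and the Shapley operator is definable in an o-minimal structure. The risk-neutral theory gives little reason to expect a general theorem. The uniform value exists for finite states and actions \cite{MN81}, but Vigeral \cite{V13} found a game with finitely many states, compact action sets and continuous data whose finite-horizon values do not converge. We show that for $\theta>0$ the recurrence hypotheses can nevertheless be removed altogether.

First, for $\theta>0$, we prove that the value exists on any Borel state space under the standard compactness and continuity conditions alone, and we give a formula for it (Theorem \ref{thm-value}). Player 2 has an optimal policy, and player 1 has a stationary $\eps$-optimal policy for each initial state. To our knowledge, this is the first existence theorem for the value that places no condition on the long-run behavior of the state process on a general state space. Second, we add bounded costs, strong continuity and a domination condition on the transition law, which is automatic for finitely many states. The game then has a uniform value and stationary $\eps$-saddle points for every $\theta\neq0$ (Theorem \ref{thm-uniform} and Corollary \ref{cor-neg}). Thus counterexamples like that of \cite{V13} occur only at $\theta=0$. Third, for finitely many states and any $\theta>0$, we compute stationary $\eps$-saddle points by solving finitely many one-stage games (Theorem \ref{thm-alg}). Finally, we show by examples that Theorem \ref{thm-value} fails for every $\theta\leq0$ and that its conclusions about policies cannot be upgraded to stationary saddle points. The exact stationary saddle points of the works cited above therefore do require additional hypotheses, and we do not reprove those results.

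The main idea is to replace the Shapley equation by the game with payoff $\sum_n e^{-\theta\lambda n}\EE e^{\theta S_n}$. The value turns out to be the critical $\lambda$ at which this game becomes infinite. Player 2 can combine countably many finite-horizon policies into one, because choosing a policy with small probability costs him only a constant factor. Several ingredients are classical. The series is the one that defines the convergence parameter of a nonnegative matrix \cite{V62}, and the auxiliary game is a multiplicative version of a positive stochastic game \cite{KS81,N85}. Formula (\ref{CW}) is of Collatz--Wielandt type and parallels a generalized principal eigenvalue of \cite{BeRo15}. Our domination condition is related to the uniform integrability used for linear kernels in \cite{W00}.

The paper is arranged as follows. Section 2 sets up the model. Section 3 proves that the value exists. Section 4 deals with stationary $\eps$-saddle points and their computation, and Section 5 contains the examples.

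\section{The game model}

We consider the game
\[
G(\theta):=\{\theta,E,A,B,(A(x),B(x),x\in E),P,c\}.
\]
The state space $E$ and the action spaces $A$ and $B$ are Borel spaces. The sets $A(x)\subset A$ and $B(x)\subset B$ of admissible actions are nonempty and compact, and they have Borel graphs. Put $\mathbb{K}:=\{(x,a,b): a\in A(x),\,b\in B(x)\}$. The transition law $P$ is a stochastic kernel on $E$ given $\mathbb{K}$, and the cost $c:\mathbb{K}\to[0,\infty)$ is Borel. Unless we say otherwise, $\theta>0$.

A policy $\pi=\{\pi_n,n\geq0\}$ of player 1 assigns to each history $y_n=(x_0,a_0,b_0,\ldots,x_n)$, in a Borel way, a probability measure $\pi_n(y_n)\in\mathcal{P}(A(x_n))$. It is Markov if $\pi_n(y_n)$ depends only on $(n,x_n)$. It is stationary if $\pi_n(y_n)=\varphi(x_n)$, and we then call it $\varphi$. Policies $\sigma$ and stationary policies $\psi$ of player 2 are defined likewise. An initial state $x$ and a pair $(\pi,\sigma)$ determine the law $\PP_x^{\pi,\sigma}$ of the states $X_n$, actions $A_n,B_n$ and histories $Y_n$. The two actions are drawn independently given $Y_n$. Set
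\[
S_n:=\sum_{k=0}^{n-1}c(X_k,A_k,B_k),\qquad Z_n(x,\pi,\sigma):=\EE_x^{\pi,\sigma}e^{\theta S_n},\qquad J_n:=\frac{\ln Z_n}{\theta n}.
\]
The same definitions apply for $\theta<0$, and for $\theta=0$ we put $J_n:=\EE_x^{\pi,\sigma}S_n/n$. The average cost and the upper and lower values are
\[
J:=\limsup_{n\to\infty}J_n,\qquad \overline J(x):=\inf_\pi\sup_\sigma J(x,\pi,\sigma),\qquad \underline J(x):=\sup_\sigma\inf_\pi J(x,\pi,\sigma).
\]
They may equal $+\infty$. If $\overline J=\underline J$, this function is the value, denoted by $J^*$.

\begin{defn}
Suppose that the value exists, and let $\eps\geq0$.
\begin{itemize}
\item[(a)] A policy $\pi$ is $\eps$-optimal at $x$ if $J(x,\pi,\sigma)\leq J^*(x)+\eps$ for all $\sigma$. A policy $\sigma$ is $\eps$-optimal at $x$ if $J(x,\pi,\sigma)\geq J^*(x)-\eps$ for all $\pi$. We omit ``at $x$'' when this holds for every $x$, and we omit $\eps$ when $\eps=0$.
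\item[(b)] An $\eps$-saddle point is a pair of $\eps$-optimal policies.
\item[(c)] The value is uniform if for every $x$ and $\eta>0$ there are $\pi,\sigma$ and $N$ such that $J_n(x,\pi,\sigma')\leq J^*(x)+\eta$ and $J_n(x,\pi',\sigma)\geq J^*(x)-\eta$ for all $n\geq N$ and all $\pi',\sigma'$.
\end{itemize}
\end{defn}

\begin{ass}\label{ass-cont}
One of the following conditions holds.
\begin{itemize}
\item[\rm (S)] For every $x\in E$ and every Borel $D\subset E$, the functions $c(x,\cdot,\cdot)$ and $P(D|x,\cdot,\cdot)$ are continuous on $A(x)\times B(x)$.
\item[\rm (W)] The multifunctions $A(\cdot)$ and $B(\cdot)$ are continuous, $c$ is continuous on $\mathbb{K}$, and $P$ is weakly continuous on $\mathbb{K}$.
\end{itemize}
\end{ass}

Condition (S) holds for every game with countably many states and finite action sets. Let $\MM$ consist of the bounded nonnegative Borel functions on $E$ under (S), and of the bounded nonnegative continuous functions under (W). We write $\|\cdot\|$ for the supremum norm. For Borel $h:E\to[0,\infty]$, define
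\begin{align*}
\LL^{\mu,\nu}h(x)&:=\iint e^{\theta c(x,a,b)}\int_E h(x')P(\d x'|x,a,b)\,\mu(\d a)\nu(\d b),\\
\LL h(x)&:=\inf_{\mu\in\mathcal{P}(A(x))}\ \sup_{\nu\in\mathcal{P}(B(x))}\LL^{\mu,\nu}h(x).
\end{align*}
The operator $\LL$ is monotone and positively homogeneous.

\begin{lem}\label{lem-sel}
Suppose that Assumption \ref{ass-cont} holds.
\begin{itemize}
\item[\rm (a)] If $h\in\MM$, then $\LL h$ is finite and Borel, and it is continuous under {\rm (W)}. There are stationary policies $\varphi,\psi$, called selectors of $h$, with
\[
\LL^{\varphi(x),\nu}h(x)\leq\LL h(x)\leq\LL^{\mu,\psi(x)}h(x)\quad\forall x,\mu,\nu.
\]
\item[\rm (b)] If $h_n\in\MM$ and $h_n\uparrow h$, then $\LL h_n\uparrow\LL h$, and there is a stationary $\varphi$ with $\LL^{\varphi(x),\nu}h(x)\leq\LL h(x)$ for all $x,\nu$.
\end{itemize}
\end{lem}
\begin{proof}
We use the selection theorem of \cite{BP73}. It says that if a Borel function is defined on the Borel graph of a nonempty compact-valued multifunction and is lower semicontinuous on each section, then its minimum over the sections is Borel and is attained by a Borel selector. The sets $\mathcal{P}(A(x))$ and $\mathcal{P}(B(x))$ are compact and have Borel graphs, and under (W) they vary continuously with $x$ \cite{HV75}.

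(a) The function $\LL^{\mu,\nu}h(x)$ is Borel in $(x,\mu,\nu)$, and it is bilinear and continuous in $(\mu,\nu)$. Apply the minimax theorem, the selection theorem and, under (W), Berge's maximum theorem.

(b) The functions $F_n(x,\mu):=\sup_\nu\LL^{\mu,\nu}h_n(x)$ are Borel and continuous in $\mu$. By monotone convergence they increase to $F(x,\mu):=\sup_\nu\LL^{\mu,\nu}h(x)$, which is therefore lower semicontinuous in $\mu$. Compactness gives $\min_\mu F_n\uparrow\min_\mu F$, and the selection theorem gives $\varphi$.
\end{proof}

Conditioning on $Y_n$ shows that, for every Borel $h\geq0$,
\begin{equation}\label{cond}
\EE_x^{\pi,\sigma}\big[e^{\theta S_{n+1}}h(X_{n+1})\big]=\EE_x^{\pi,\sigma}\big[e^{\theta S_n}\LL^{\pi_n(Y_n),\sigma_n(Y_n)}h(X_n)\big].
\end{equation}
Induction on $n$ then yields the following verification lemma.

\begin{lem}\label{lem-ver}
\begin{itemize}
\item[\rm (a)] Let $u:E\to[1,\infty]$ be Borel, and suppose that $\LL^{\varphi(x),\nu}u(x)\leq e^{\theta\lambda}u(x)$ for all $x,\nu$. Then, for all $x,n,\sigma$,
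\[
Z_n(x,\varphi,\sigma)\leq\EE_x^{\varphi,\sigma}\big[e^{\theta S_n}u(X_n)\big]\leq e^{\theta\lambda n}u(x).
\]
\item[\rm (b)] Let $g\in\MM$, and suppose that $\LL^{\mu,\psi(x)}g(x)\geq e^{\theta\lambda}g(x)$ for all $x,\mu$. Then $\|g\|Z_n(x,\pi,\psi)\geq e^{\theta\lambda n}g(x)$ for all $x,n,\pi$.
\end{itemize}
\end{lem}

\section{On the existence of the value}

Let Assumption \ref{ass-cont} hold. For $\lambda\in\mathbb{R}$, define
\begin{equation}\label{wn}
w_0^\lambda:=0,\qquad w_{n+1}^\lambda:=\min\{n+1,\ 1+e^{-\theta\lambda}\LL w_n^\lambda\}.
\end{equation}
These functions belong to $\MM$ and increase with $n$. By Lemma \ref{lem-sel}(b), their limit $W_\lambda:E\to[1,\infty]$ satisfies
\begin{equation}\label{W}
W_\lambda=1+e^{-\theta\lambda}\LL W_\lambda.
\end{equation}
By induction in (\ref{wn}), it is also minimal: for every Borel $h\geq0$,
\begin{equation}\label{min}
h\geq1+e^{-\theta\lambda}\LL h\quad\Longrightarrow\quad h\geq W_\lambda.
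\end{equation}
The function $W_\lambda$ is nonincreasing in $\lambda$. Since $c\geq0$, it is identically $+\infty$ for $\lambda\leq0$. Hence
\[
\rho(x):=\inf\{\lambda: W_\lambda(x)<\infty\}
\]
is a Borel function with values in $[0,\infty]$.

We need to mix countably many policies. The next lemma is a case of Kuhn's theorem in the form due to Aumann \cite{A64}. We include the short proof.

\begin{lem}\label{lem-mix}
For any policies $\sigma^1,\sigma^2,\ldots$ of player 2, there is a policy $\sigma^*$ such that $Z_n(x,\pi,\sigma^*)=\sum_{j\geq1}2^{-j}Z_n(x,\pi,\sigma^j)$ for all $x,\pi,n$.
\end{lem}
\begin{proof}
Put $\bar\sigma_n:=\sum_j2^{-j}\sigma_n^j$, and let $f_n^j(b|y_n)$ be a jointly Borel density of $\sigma_n^j(y_n)$ with respect to $\bar\sigma_n(y_n)$. Set
\[
\alpha_n^j(y_n):=2^{-j}\prod_{k<n}f_k^j(b_k|y_k),\qquad \alpha_n:=\sum_j\alpha_n^j.
\]
Define $\sigma_n^*:=\sum_j\alpha_n^j\sigma_n^j/\alpha_n$ where $0<\alpha_n<\infty$, and $\sigma_n^*:=\bar\sigma_n$ elsewhere. Take the law of $Y_n$ under $(\pi,\bar\sigma)$ as reference measure. Under $(\pi,\sigma^j)$, the history $Y_n$ has density $2^j\alpha_n^j$. In particular, $\alpha_n$ is almost surely finite. Where $0<\alpha_n<\infty$, the density of $\sigma_n^*$ with respect to $\bar\sigma_n$ is $\alpha_{n+1}/\alpha_n$, and $\alpha_n=0$ implies $\alpha_{n+1}=0$. By induction, $Y_n$ has density $\alpha_n$ under $(\pi,\sigma^*)$. Since $S_n$ is a function of $Y_n$, the claim follows.
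\end{proof}

\begin{thm}\label{thm-value}
Let $\theta>0$, and suppose that Assumption \ref{ass-cont} holds.
\begin{itemize}
\item[\rm (a)] The game has a value, and $J^*=\rho$. Moreover, for each $x\in E$,
\begin{equation}\label{CW}
J^*(x)=\inf\big\{\lambda:\ \LL h\leq e^{\theta\lambda}h\text{ for some Borel }h:E\to[1,\infty]\text{ with }h(x)<\infty\big\}.
\end{equation}
\item[\rm (b)] For each $\lambda$ there is a stationary policy $\varphi_\lambda$ of player 1 with
\begin{equation}\label{upper}
Z_n(x,\varphi_\lambda,\sigma)\leq e^{\theta\lambda n}W_\lambda(x)\quad\forall x,n,\sigma.
\end{equation}
For each $\eps>0$ and each $x$, one of these policies is $\eps$-optimal at $x$. Choosing $\lambda$ according to the initial state gives an $\eps$-optimal policy.
\item[\rm (c)] Player 2 has an optimal policy.
\end{itemize}
In particular, an $\eps$-saddle point exists for every $\eps>0$.
\end{thm}
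\begin{proof}
{\bf Step 1:} Player 1 guarantees $\rho+\eps$.

By Lemma \ref{lem-sel}(b) and (\ref{W}), there is a stationary $\varphi_\lambda$ with $\LL^{\varphi_\lambda(x),\nu}W_\lambda(x)\leq e^{\theta\lambda}W_\lambda(x)$ for all $x,\nu$. Lemma \ref{lem-ver}(a) gives (\ref{upper}). Hence $J(x,\varphi_\lambda,\sigma)\leq\lambda$ for all $\sigma$ whenever $\lambda>\rho(x)$.

If $\rho(x)<\infty$, let $\lambda(x)$ be the smallest multiple of $\eps$ that exceeds $\rho(x)$. Otherwise put $\lambda(x):=0$. The function $\lambda(\cdot)$ is Borel and takes countably many values, so playing $\varphi_{\lambda(X_0)}$ at all stages is a policy. It guarantees $\rho(x)+\eps$ from every $x$. Thus $\overline J\leq\rho$.

{\bf Step 2:} For each $\lambda$ and $N\geq1$, player 2 has a Markov policy $\sigma^{\lambda,N}$ with
\begin{equation}\label{finite}
\sum_{n=0}^{N-1}e^{-\theta\lambda n}Z_n(x,\pi,\sigma^{\lambda,N})\geq w_N^\lambda(x)\quad\forall x,\pi.
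\end{equation}

At stage $n<N$, let player 2 use a selector of $w_{N-n-1}^\lambda$. His later actions are arbitrary. Put
\[
t_n:=e^{-\theta\lambda n}\,\EE_x^{\pi,\sigma^{\lambda,N}}\big[e^{\theta S_n}w_{N-n}^\lambda(X_n)\big],\qquad 0\leq n\leq N.
\]
By (\ref{wn}), Lemma \ref{lem-sel}(a) and (\ref{cond}), we have $t_n\leq e^{-\theta\lambda n}Z_n+t_{n+1}$ for $n<N$. Since $t_0=w_N^\lambda(x)$ and $t_N=0$, chaining these inequalities gives (\ref{finite}).

{\bf Step 3:} Player 2 guarantees $\rho$.

Let $\lambda_1,\lambda_2,\ldots$ list every rational number infinitely often. Define the Borel function
\[
N_j(x):=\min\{N\geq1: w_N^{\lambda_j}(x)\geq4^j\},
\]
with $N_j(x):=1$ if this set is empty. Let $\sigma^j$ be the policy that follows $\sigma^{\lambda_j,N_j(X_0)}$, and let $\sigma^*$ be the mixture given by Lemma \ref{lem-mix}.

Fix $x$, $\pi$ and a rational $\lambda<\rho(x)$. Then $w_N^\lambda(x)\uparrow\infty$. For every $j$ with $\lambda_j=\lambda$, (\ref{finite}) gives
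\[
\sum_{n\geq0}e^{-\theta\lambda n}Z_n(x,\pi,\sigma^*)\geq2^{-j}\sum_{n\geq0}e^{-\theta\lambda n}Z_n(x,\pi,\sigma^j)\geq2^j.
\]
There are infinitely many such $j$, so the series on the left diverges. If $J(x,\pi,\sigma^*)<\lambda$, then all terms would be finite, because $Z_n$ is nondecreasing, and the root test would make the series converge. Hence $J(x,\pi,\sigma^*)\geq\lambda$. Letting $\lambda\uparrow\rho(x)$ gives $J(x,\pi,\sigma^*)\geq\rho(x)$.

Steps 1 and 3 show that $\overline J\leq\rho\leq\underline J$. This proves $J^*=\rho$ and parts (b) and (c).

{\bf Step 4:} Formula (\ref{CW}) holds.

If $\lambda>\rho(x)$, then $h=W_\lambda$ is admissible in (\ref{CW}). Conversely, let $(\lambda,h)$ be admissible and let $\lambda'>\lambda$. Put $K:=(1-e^{-\theta(\lambda'-\lambda)})^{-1}$. Then $1+e^{-\theta\lambda'}\LL(Kh)\leq1+(K-1)h\leq Kh$. By (\ref{min}), $W_{\lambda'}(x)\leq Kh(x)<\infty$, so $\rho(x)\leq\lambda'$.
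\end{proof}

\begin{rem}
If $J^*$ is constant, then $\varphi_{J^*+\eps}$ is stationary and $\eps$-optimal at all states simultaneously. In general the dependence on the initial state cannot be avoided, and player 2 cannot restrict himself to stationary policies. See Examples \ref{ex-mem} and \ref{ex-one}.
\end{rem}

\section{On stationary $\eps$-saddle points and their computation}

We now give a condition under which both players can use stationary policies. It involves no communication between states.

\begin{ass}\label{ass-dom}
Condition {\rm (S)} holds, $c$ is bounded, and there is a probability measure $m$ on $E$ such that
\[
\omega(t):=\sup\{P(D|x,a,b):(x,a,b)\in\mathbb{K},\ m(D)\leq t\}\longrightarrow0\quad\text{as }t\downarrow0.
\]
\end{ass}

\begin{rem}
If $E$ is finite and the data are continuous in the actions, Assumption \ref{ass-dom} holds with $m$ uniform. For general $E$, the condition on $\omega$ holds whenever $P$ has a bounded density with respect to $m$.
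\end{rem}

Put $\Gamma:=e^{\theta\|c\|}$. For $f,f'\in\MM$, we have
\begin{equation}\label{pert}
\LL f\leq\LL f'+\Gamma\sup_{(x,a,b)\in\mathbb{K}}\int(f-f')^+\,\d P(\cdot|x,a,b).
\end{equation}
Also, $\int h\,\d P(\cdot|x,a,b)\leq s+\|h\|\,\omega(m\{h>s\})$ for $h\in\MM$ and $s>0$. Consequently,
\begin{equation}\label{unif}
f_n\to f\text{ pointwise and }\sup_n\|f_n\|<\infty\quad\Longrightarrow\quad\|\LL f_n-\LL f\|\to0.
\end{equation}

For a Borel set $C$, let
\[
A_C(x):=\{a\in A(x):P(C|x,a,b)=1\ \ \forall b\in B(x)\}.
\]
These sets are compact by (S), and they have a Borel graph by the selection theorem. Call $C$ \emph{invariant} if $A_C(x)\neq\emptyset$ for all $x\in C$. A nonempty invariant set carries a subgame with state space $C$ and action sets $A_C(x),B(x)$. This subgame satisfies Assumption \ref{ass-dom} with the measure $m(\cdot|C)$. We denote its Shapley operator by $\LL_C$.

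By (S), a measure $\mu$ satisfies $\int P(C|x,a,b)\mu(\d a)=1$ for all $b$ exactly when it is supported by $A_C(x)$. Therefore
\begin{equation}\label{sub}
\LL_Ch(x)=\LL\big(h\text{ extended by }+\infty\text{ outside }C\big)(x),\qquad x\in C.
\end{equation}
For the same reason, (\ref{W}) shows that $\{W_\lambda<\infty\}$ is invariant.

\begin{lem}\label{lem-top}
Under Assumption \ref{ass-dom}, let $\bar\rho:=\inf\{\lambda:\|W_\lambda\|<\infty\}$. There is a Borel function $h$ with $0\leq h\leq1$, $m\{h>0\}>0$ and $\LL h\geq e^{\theta\bar\rho}h$.
\end{lem}
\begin{proof}
For $\lambda>\|c\|$, a large constant satisfies the inequality in (\ref{min}). Hence $0\leq\bar\rho\leq\|c\|$.

Suppose that $K:=\|W_\lambda\|<\infty$, and put $\lambda^-:=\lambda-\theta^{-1}\ln(1+\frac1{2K})$. By (\ref{W}),
\[
1+e^{-\theta\lambda^-}\LL(2W_\lambda)=2W_\lambda-1+(W_\lambda-1)/K\leq2W_\lambda.
\]
Thus $\bar\rho\leq\lambda^-$ by (\ref{min}). It follows that $K_n:=\|W_{\bar\rho+1/n}\|$ increases to $\infty$.

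Let $f_n:=\sup_{k\geq n}W_{\bar\rho+1/k}/K_k$ and $h:=\lim_nf_n$. Then $\|f_n\|=1$, and (\ref{W}) gives
\[
f_n\leq1/K_n+e^{-\theta\bar\rho}\LL f_n.
\]
Letting $n\to\infty$ and using (\ref{unif}), we obtain both $\LL h\geq e^{\theta\bar\rho}h$ and $\|\LL h\|\geq e^{\theta\bar\rho}$. As $\omega(0)=0$, the latter inequality forces $m\{h>0\}>0$.
\end{proof}

The next lemma splits the state space into a part where player 2 secures a given rate and a part where player 1 secures a slightly larger one.

\begin{lem}\label{lem-dich}
Under Assumption \ref{ass-dom}, for all $\lambda'<\lambda$ there is $g\in\MM$ such that $\LL g\geq e^{\theta\lambda'}g$ and $W_\lambda$ is bounded on $\{g=0\}$. In particular,
\begin{equation}\label{sandwich}
\{J^*>\lambda\}\subset\{g>0\}\subset\{J^*\geq\lambda'\}.
\end{equation}
\end{lem}
\begin{proof}
Put $r:=e^{\theta\lambda'}$ and $\mathcal{S}:=\{f\in\MM:\LL f\geq rf\}$. The set $\mathcal{S}$ contains $0$. It is stable under $\LL$, under multiplication by positive constants, and under bounded countable suprema. Hence some $g_0\in\mathcal{S}$ maximizes $m\{f>0\}$ over $f\in\mathcal{S}$. Define
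\[
g_k:=r^{-k}\LL^kg_0,\qquad g:=\sup_{k\geq0}\frac{g_k}{1+\|g_k\|},\qquad C:=\{g=0\}.
\]
The sequence $g_k$ is nondecreasing, and $g$ is again a maximizer in $\mathcal{S}$. We may assume $C\neq\emptyset$.

{\bf Step 1:} The set $C$ is invariant.

For $x\in C$, we have $\LL g_k(x)=rg_{k+1}(x)=0$ for all $k$. The function $g$ is the increasing limit of its partial maxima, the $k$th of which is at most $g_k$. By Lemma \ref{lem-sel}(b), $\LL g(x)=0$. A minimizing $\mu$ is then supported by $A_C(x)$, so this set is nonempty.

{\bf Step 2:} The function $W_\lambda^C$ of the subgame on $C$ is bounded.

Suppose not. Then $\bar\rho\geq\lambda$ in the subgame. Lemma \ref{lem-top} gives $h$ on $C$ with $0\leq h\leq1$, $m\{h>0\}>0$ and $\LL_Ch\geq e^{\theta\lambda}h$. Extend $h$ by zero outside $C$. By Lemma \ref{lem-sel}(b) and (\ref{sub}),
\[
\LL(kg+h)\uparrow\LL_Ch\quad\text{on }C\text{ as }k\to\infty.
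\]
Fix $r'\in(r,e^{\theta\lambda})$. For $\delta>0$, the sets
\[
D_k:=\{x\in C:\ h(x)>\delta,\ \LL(kg+h)(x)\geq r'h(x)\}
\]
increase to $\{h>\delta\}$. Choose first $\delta$ small and then $k$ large, so that $m(D_k)>0$ and
\[
\Gamma\Big[\delta\,\omega\big(m\{0<h\leq\delta\}\big)+\omega\big(m(\{h>\delta\}\setminus D_k)\big)\Big]\leq(r'-r)\delta.
\]
Let $f:=kg+h{\bf 1}_{D_k}$. On $D_k$, inequality (\ref{pert}) gives
\[
\LL f\geq\LL(kg+h)-(r'-r)\delta\geq rh=rf.
\]
Outside $D_k$, we have $\LL f\geq k\LL g\geq rkg=rf$. Thus $f\in\mathcal{S}$ and $m\{f>0\}>m\{g>0\}$, which is a contradiction.

{\bf Step 3:} By (\ref{sub}), the extension of $W_\lambda^C$ by $+\infty$ satisfies the inequality in (\ref{min}). Hence $W_\lambda\leq W_\lambda^C$ on $C$, and $W_\lambda$ is bounded there. This also gives the first inclusion in (\ref{sandwich}). The second follows from Lemma \ref{lem-ver}(b), applied to a selector of $g$.
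\end{proof}

Stationary policies of player 1 can be glued together when the associated functions are bounded.

\begin{lem}\label{lem-glue}
Let $\beta_1\leq\cdots\leq\beta_M$. For each $l$, let $(u_l,\varphi^l,\beta_l)$ satisfy the hypothesis of Lemma \ref{lem-ver}(a), with $u_l$ bounded on the nonempty set $C_l:=\{u_l<\infty\}$. Suppose that the $C_l$ cover $E$. Put $l(x):=\min\{l:x\in C_l\}$ and $\varphi(x):=\varphi^{l(x)}(x)$. Then there is $K\geq1$ such that, for all $x,n,\sigma$,
\[
Z_n(x,\varphi,\sigma)\leq Ke^{\theta\beta_{l(x)}n}\qquad\text{and}\qquad l(X_n)\leq l(x)\quad\PP_x^{\varphi,\sigma}\text{-a.s.}
\]
\end{lem}
\begin{proof}
Put $U_1:=u_1$ and $U_l:=\min\{U_{l-1},K_lu_l\}$, where $K_l$ is the supremum of the finite values of $U_{l-1}$. Then $U_l(x)$ equals $U_{l-1}(x)$ if $l(x)<l$, equals $K_lu_l(x)$ if $l(x)=l$, and is infinite otherwise. Use $U_l\leq U_{l-1}$ in the first case and $U_l\leq K_lu_l$ in the second. By induction on $l$, this gives $\LL^{\varphi(x),\nu}U_l(x)\leq e^{\theta\beta_l}U_l(x)$ for all $x,\nu$. Both claims follow from Lemma \ref{lem-ver}(a) with $u=U_{l(x)}$.
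\end{proof}

\begin{thm}\label{thm-uniform}
Let $\theta>0$, and suppose that Assumption \ref{ass-dom} holds.
\begin{itemize}
\item[\rm (a)] The function $J^*$ takes only finitely many values.
\item[\rm (b)] For each $\eps>0$ there are stationary policies $\varphi,\psi$, a constant $K$ and a function $\kappa:E\to(0,\infty)$ such that, for all $x,n,\pi,\sigma$,
\[
Z_n(x,\varphi,\sigma)\leq Ke^{\theta(J^*(x)+\eps)n},\qquad Z_n(x,\pi,\psi)\geq\kappa(x)e^{\theta(J^*(x)-\eps)n}.
\]
Thus $(\varphi,\psi)$ is a stationary $\eps$-saddle point, the value is uniform, and $(\theta n)^{-1}\ln\LL^n{\bf 1}\to J^*$ pointwise.
\item[\rm (c)] Player 1 has an optimal Markov policy. Hence the game has a saddle point.
\end{itemize}
\end{thm}
\begin{proof}
(a) Let $v$ be in the range of $J^*$, and let $\eta\in(0,1)$. Take $g$ from Lemma \ref{lem-dich} with $\lambda'=v-\eta$ and $\lambda=v-\eta/2$. Put $F:=\{W_{v+\eta}<\infty\}$ and $D:=F\cap\{g>0\}$. By (\ref{sandwich}),
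\[
\{J^*=v\}\subset D\subset\{|J^*-v|\leq\eta\}.
\]
For $x\in D$, player 1 can choose an action in $A_F(x)$, and so
\[
e^{-\theta}g(x)\leq\LL g(x)\leq\Gamma\,\omega(m(D))\sup_Dg.
\]
Taking the supremum over $x\in D$ gives $\omega(m(D))\geq e^{-\theta}/\Gamma$. Hence $m(D)\geq t_0$ for a constant $t_0>0$ independent of $v$ and $\eta$. Letting $\eta\downarrow0$ gives $m\{J^*=v\}\geq t_0$. So $J^*$ takes at most $1/t_0$ values.

(b) Let these values be $v_1<\cdots<v_M$, and put $E_l:=\{J^*=v_l\}$. We may assume that $\eps$ is smaller than every gap $v_{l+1}-v_l$.

{\bf Step 1:} The policy of player 1.

The function $u_l:=W_{v_l+\eps}$ is finite exactly on $\{J^*\leq v_l\}$. It is bounded there, by Lemma \ref{lem-dich} with $\lambda'=v_l+\eps/2$ and $\lambda=v_l+\eps$. Apply Lemma \ref{lem-glue} with $\beta_l=v_l+\eps$ and $\varphi^l=\varphi_{v_l+\eps}$. This gives $\varphi$ and $K$. It also shows that $J^*(X_n)\leq J^*(x)$ almost surely under $\varphi$.

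{\bf Step 2:} The policy of player 2.

For $l=M,M-1,\ldots,1$, we define $\psi$ on $E_l$ and construct $g_l\in\MM$ such that
\begin{equation}\label{gl}
\{g_l>0\}=\{J^*\geq v_l\},\qquad \LL^{\mu,\psi(x)}g_l(x)\geq e^{\theta(v_l-\eps)}g_l(x)\quad\forall x\in\{g_l>0\},\ \forall\mu.
\end{equation}
Suppose that this has been done for all indices above $l$, and put $R:=\{J^*>v_l\}$. This set is empty when $l=M$. Let $G'$ be the game in which player 2 must use $\psi$ on $R$. Formally, at $x\in R$ he has a single action, with data $c',P'$ defined by
\[
e^{\theta c'(x,a)}P'(\cdot|x,a)=\int e^{\theta c(x,a,b)}P(\cdot|x,a,b)\,\psi(x)(\d b).
\]
Since $P'(\cdot|x,a)$ is an average of the measures $P(\cdot|x,a,b)$, the game $G'$ satisfies Assumption \ref{ass-dom}. Denote its operator, functions and value by $\LL'$, $W'_\lambda$ and $J'$. We have $\LL'\leq\LL$, and hence $J'\leq J^*$.

Put $\lambda:=v_l-\eps/2$. By (\ref{gl}) for $l+1$ and Lemma \ref{lem-ver}(b), we have $J'\geq v_{l+1}-\eps>\lambda$ on $R$. So $W'_\lambda=\infty$ on $R$. Outside $R$, the operators $\LL'$ and $\LL$ agree. Therefore $W'_\lambda\geq1+e^{-\theta\lambda}\LL W'_\lambda$ everywhere, and (\ref{min}) gives $W'_\lambda\geq W_\lambda$. In particular, $W'_\lambda=\infty$ on $\{J^*\geq v_l\}$.

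Let $g_l$ be given by Lemma \ref{lem-dich} for $G'$, with this $\lambda$ and with $\lambda'=v_l-\eps$. Then $g_l>0$ on $\{J^*\geq v_l\}$. It vanishes elsewhere, because $J'\leq J^*<\lambda'$ there. On $E_l$, let $\psi$ be a selector of $g_l$. The inequality $\LL'g_l\geq e^{\theta\lambda'}g_l$ is now (\ref{gl}).

Lemma \ref{lem-ver}(b) gives the lower bound, with $\kappa:=g_l/\|g_l\|$ on $E_l$. Finally, backward induction with Lemma \ref{lem-sel}(a) shows that $\LL^n{\bf 1}(x)$ is the value of the game with payoff $Z_n$. It therefore lies between the two bounds, and the remaining assertions follow.

(c) Let $\varphi^{(k)}$ and $K_k$ be given by Step 1 for a sequence $\eps_k\downarrow0$. Player 1 uses $\varphi^{(1)},\varphi^{(2)},\ldots$ in consecutive blocks of lengths $n_k\geq1+k\ln K_{k+1}$. The play never leaves $\{J^*\leq J^*(x)\}$. Suppose that stage $n$ is reached after $k$ complete blocks and $n'$ further stages. Conditioning at the start of each block gives
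\[
\ln Z_n\leq\theta J^*(x)n+\ln K_1+\sum_{j\leq k}(\theta\eps_j+1/j)n_j+\theta\eps_{k+1}n'=\theta J^*(x)n+o(n).
\]
So this policy is optimal. Together with Theorem \ref{thm-value}(c), it gives a saddle point.
\end{proof}

\begin{cor}\label{cor-neg}
Under Assumption \ref{ass-dom}, the game has a uniform value and stationary $\eps$-saddle points for every $\theta\neq0$ and $\eps>0$. This applies to every game with finitely many states, compact action sets and continuous data.
\end{cor}
\begin{proof}
Let $\theta<0$. Then $\|c\|-J_n$ is the $n$-stage criterion of the game with parameter $|\theta|$, cost $\|c\|-c$ and the players exchanged. That game satisfies Assumption \ref{ass-dom}. The bounds of Theorem \ref{thm-uniform}(b) hold for every $n$, so they control both the upper and the lower limit of $J_n$.
\end{proof}

We turn to computation. Let $E$ be finite and $\theta>0$. We take as elementary operations the solution of a one-stage game and the determination of the sets $A_C(x)$. For finite action sets, these amount to linear programming and inspection of the zeros of $P$.

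For nonempty $S\subset E$, put $\mathcal{T}_Sh:={\bf 1}_S\LL h$. For such $S$ and for nonempty invariant $C$, define
\[
\alpha_n(S):=\frac1{\theta n}\ln\min_{x\in S}\mathcal{T}_S^n{\bf 1}_S(x),\qquad \beta_n(C):=\frac1{\theta n}\ln\max_{x\in C}\LL_C^n{\bf 1}(x).
\]
We discard the sets $S$ with $\alpha_n(S)=-\infty$. The set $E$ is invariant and is never discarded. Put
\begin{equation}\label{bounds}
\underline\rho_n(x):=\max_{S\ni x}\alpha_n(S),\qquad\overline\rho_n(x):=\min_{C\ni x}\beta_n(C).
\end{equation}
These are state-by-state versions of the two sequences used in \cite{CGGZ25}, which correspond to $S=C=E$. Following a standard device of nonlinear Perron--Frobenius theory \cite{GG04,AGKS22}, we also set
\begin{equation}\label{cert}
g_S:=\max_{0\leq k<n}e^{-\theta\alpha_n(S)k}\,\mathcal{T}_S^k{\bf 1}_S,\qquad u_C:=\min_{0\leq k<n}e^{-\theta\beta_n(C)k}\LL_C^k{\bf 1}.
\end{equation}

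\begin{algorithm}
\caption{(Stationary $\eps$-saddle points for a finite state space.)}
\label{algo}
\begin{algorithmic}
\STATE {\bf Input:} The game and a tolerance $\eps>0$.
\STATE {\bf Step 1} (Initialization): List the nonempty invariant sets and put $n=1$.
\STATE {\bf Step 2} (Bounds): Compute $\underline\rho_n$ and $\overline\rho_n$ from (\ref{bounds}).
\STATE {\bf Step 3} (Stopping rule): If $\|\overline\rho_n-\underline\rho_n\|>\eps$, double $n$ and return to Step 2.
\STATE {\bf Step 4} (Policies): Order the sets $C$ by increasing $\beta_n$ and the sets $S$ by decreasing $\alpha_n$. For each $x$, take the first $C$ and the first $S$ containing $x$. Let $\varphi(x)$ be given by a selector of $u_C$ in the subgame on $C$, and $\psi(x)$ by a selector of $g_S$.
\STATE {\bf Output:} The bounds $\underline\rho_n,\overline\rho_n$ and the pair $(\varphi,\psi)$.
\end{algorithmic}
\end{algorithm}

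\begin{thm}\label{thm-alg}
Let $E$ be finite, let $\theta>0$, and suppose that {\rm (S)} holds. Then Algorithm \ref{algo} stops after finitely many steps. Its output satisfies $\underline\rho_n\leq J^*\leq\overline\rho_n$, and $(\varphi,\psi)$ is an $\eps$-saddle point.
\end{thm}
\begin{proof}
Applying the operator in (\ref{cert}) shifts the index $k$ by one. By the definitions of $\alpha_n$ and $\beta_n$, the term with $k=n$ may then be replaced by the term with $k=0$. Hence
\[
\LL g_S\geq e^{\theta\alpha_n(S)}g_S,\qquad\LL_Cu_C\leq e^{\theta\beta_n(C)}u_C.
\]
Rescale $u_C$ so that $u_C\geq1$, and extend it by $+\infty$ outside $C$. Lemma \ref{lem-glue} shows that $\varphi$ guarantees $\overline\rho_n$.

Let $S_1,S_2,\ldots$ be the ordered list of Step 4. Put $f_1:=g_{S_1}$ and $f_l:=\max\{K_lf_{l-1},g_{S_l}\}$, where $K_l>0$ is so large that $f_l=K_lf_{l-1}$ on $\{f_{l-1}>0\}$. Such a constant exists because $E$ is finite. At the other states, $f_l=g_{S_l}$. Induction on $l$ gives $\LL^{\mu,\psi(x)}f_l(x)\geq e^{\theta\alpha_n(S_l)}f_l(x)$ for all $x,\mu$. By Lemma \ref{lem-ver}(b), $\psi$ guarantees $\underline\rho_n$. This proves the assertions about the output.

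It remains to show that both bounds converge to $J^*$. Fix $x$ and $\lambda'<\lambda<J^*(x)<\lambda''$. Take $g$ from Lemma \ref{lem-dich}, and put $S:=\{g>0\}$ and $C:=\{W_{\lambda''}<\infty\}$. Both sets contain $x$, and
\[
\mathcal{T}_S^n{\bf 1}_S\geq e^{\theta\lambda'n}g/\|g\|,\qquad\LL_C^n{\bf 1}\leq e^{\theta\lambda''n}W_{\lambda''}\ \text{ on }C.
\]
Since $E$ is finite, $\liminf_n\underline\rho_n(x)\geq\lambda'$ and $\limsup_n\overline\rho_n(x)\leq\lambda''$. Now let $\lambda'$ and $\lambda''$ tend to $J^*(x)$.
\end{proof}

\section{Examples}

We begin with an application, and then show that Theorem \ref{thm-value} is sharp.

\begin{exm}[Energy management with a storage unit that wears out]
We modify the smart grid model of \cite{CGGZ25}. The state is $(k,s)$, where $k\in\{0,\ldots,N\}$ is the remaining capacity and $s\in[0,k]$ is the stored energy. The prosumer (player 2) buys $b^p\in[0,N_p]$ and consumes $b^c\in[0,(s+b^p)\wedge N_c]$. The rest of the market (player 1) demands $a\in[0,N_a]$. The prosumer's reward is any continuous function of $(a,b^p,b^c)$, made nonnegative by adding a constant. The capacity falls to $k'=(k-1)^+$ with a probability that depends continuously on $(s,b^p,b^c)$ for each $k$, and otherwise $k'=k$. The new storage level is
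\[
\min\{k',(s+b^p-b^c+\xi)^+\},
\]
where the net generation $\xi$ is independent of everything else and has a bounded density.

Lost capacity is never regained, so the game is reducible when $N\geq1$. Condition (S) holds because translation is continuous in $L^1$. Let $m$ be the normalized sum of Lebesgue measure on the segments $\{k\}\times[0,k]$ and unit masses at their endpoints. Then $P$ has a bounded density with respect to $m$. By Corollary \ref{cor-neg}, the game has a uniform value and stationary $\eps$-saddle points for every $\theta\neq0$. This includes the case $\theta<0$ of a risk-averse prosumer.
\end{exm}

\begin{exm}[No value for $\theta\leq0$]\label{ex-noval}
Let $E$ be the set of finite binary words, and let $A=B=\{0,1\}$. From $x$, the game moves to the word $xb$, where $b$ is the action of player 2. The initial state is the empty word. List the nonempty words as $u_1,u_2,\ldots$ in order of nondecreasing length, so that $|u_k|\leq k$. Put $c(x,a,b):=1$ if $a\neq b$ and there is a $k$ such that $(2k-1)!\leq|x|<(2k)!$ and $u_k$ is a prefix of $x$. Otherwise put $c(x,a,b):=0$. Call stage $n$ a \emph{miss} if $A_n\neq B_n$. We claim that, at the initial state,
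\[
\underline J=0<\overline J\qquad\text{for every }\theta\leq0.
\]

\emph{The lower value.} Given $\sigma$, let $\pi$ choose deterministically, at each history, an action to which $\sigma$ gives probability at least $1/2$. The play is then determined by the sequence $\beta=(B_0,B_1,\ldots)$. Each miss contributes a factor of at most $1/2$, so every atom of the law of $\beta$ has finitely many misses.

Let $F_k$ be the event that $u_k$ is a prefix of $\beta$ and that a miss occurs at or after stage $(2k-1)!$. We show that $\PP(F_k)\to0$. Otherwise, there is a subsequence along which $\PP(F_k)\geq\eta>0$ and $u_k$ converges to an infinite word $\beta^*$. The probability that $\beta\neq\beta^*$ while the two agree on their first $l$ letters tends to $0$ as $l\to\infty$. Hence $\PP(F_k\cap\{\beta=\beta^*\})\geq\eta/2$ for all large $k$ in the subsequence. Thus $\beta^*$ is an atom with infinitely many misses, which is impossible.

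For $(2k-1)!\leq n<(2k+1)!$, we have $S_n\leq(2k-2)!\leq n/(2k-1)$ outside $F_k$. So $\EE S_n/n\to0$. By Jensen's inequality, $J_n\leq\EE S_n/n$ for $\theta\leq0$. Hence $\underline J=0$.

\emph{The upper value.} Fix $\pi$ and $\theta<0$, and put $q:=(1+e^\theta)/2<1$. Let $D_n$ count the misses before stage $n$. Regard each infinite word $\beta$ as a policy of player 2. If $\beta$ is drawn by tossing a fair coin, the misses are independent with probability $1/2$. The average of $\EE^{\pi,\beta}e^{\theta D_n}$ over $\beta$ is therefore $q^n$. It follows that $\sum_{n\geq1}n^{-2}q^{-n}\EE^{\pi,\beta}e^{\theta D_n}$ has a finite average, so it equals some $K<\infty$ for at least one $\beta$.

Infinitely many $u_k$ are prefixes of this $\beta$. For such $k$ and $n=(2k)!$, we have $S_n\geq D_n-n/(2k)$, and so
\[
Z_n\leq Kn^2q^ne^{|\theta|n/(2k)}.
\]
Dividing the logarithm by $\theta n<0$ gives $J\geq\theta^{-1}\ln q$. Hence $\overline J\geq\theta^{-1}\ln q>0$. By Jensen's inequality, the upper value at $\theta=0$ is at least as large.

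Exchanging the players and replacing $c$ by $1-c$ shows also that, for $\theta>0$, the upper limit in Theorem \ref{thm-value} cannot be replaced by the lower limit.
\end{exm}

\begin{exm}[Stationary policies do not suffice for player 2]\label{ex-mem}
Let $\theta>0$, $q:=(1+e^\theta)/2$ and $0<p<(1-e^{-\theta})/2$, so that $(1-p)e^\theta>q$. The states are $z_1,z_2,\ldots$ and $d_0,d_1,\ldots$, and $A=B=\{0,1\}$. For $k\geq1$, state $d_k$ has cost $1$ and leads to $d_{k-1}$. State $d_0$ is absorbing with cost $0$. At $z_k$, the cost is $1$ if $a=b$ and $0$ otherwise. If $a=1$, the next state is $z_{k+1}$. If $a=0$, it is $z_k$ with probability $1-p$ and $d_{k^2}$ with probability $p$. The game starts at $z_1$.

Let $\psi$ be stationary. If $\psi(z_k)$ gives probability at most $1/2$ to action $0$ for some $k$, player 1 moves to $z_k$ and plays $0$ from then on. Otherwise she always plays $1$. In both cases $Z_n=O(q^n)$. So no stationary policy of player 2 guarantees more than $\theta^{-1}\ln q$.

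Now let $\varphi$ be stationary, let $s_k$ be its probability of action $0$ at $z_k$, and fix $\delta\in(0,1/2)$. There are three cases.
\begin{itemize}
\item Some $s_k\geq1-\delta$. The first such $z_k$ is reached with positive probability. By always playing $0$, player 2 obtains $J\geq\theta^{-1}\ln[(1-\delta)(1-p)e^\theta]$.
\item All $s_k<1-\delta$, and $s_k\leq\delta$ for large $k$. By always playing $1$, player 2 obtains $J\geq\theta^{-1}\ln[(1-\delta)e^\theta]$.
\item All $s_k<1-\delta$, and $s_k>\delta$ for infinitely many $k$. For these $k$, we have $Z_{k+k^2}\geq p\delta^ke^{\theta k^2}$, so $J=1$.
\end{itemize}
Let $\delta\downarrow0$. By Theorem \ref{thm-value}(b), $J^*(z_1)\geq\theta^{-1}\ln[(1-p)e^\theta]>\theta^{-1}\ln q$. Thus, for small $\eps$, player 2 has no stationary policy that is $\eps$-optimal at $z_1$.
\end{exm}

\begin{exm}[Two limitations for player 1]\label{ex-one}
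Let $\theta>0$. In both of the following games, player 2 has a single action.

(a) At state $k\geq1$, player 1 pays $1$ and moves either to $k+1$ or to an absorbing state with cost $1/k$. The value at state $1$ is $0$. A policy under which absorption occurs with positive probability has $J\geq1/k$ for some $k$, and any other policy has $J=1$. So player 1 has no optimal policy.

(b) From a state $o$, the game moves to $e_k$ with probability $2^{-k}$, $k\geq1$. At $e_k$, player 1 chooses between an absorbing state with cost $1/2$ and a path of $k^2$ states with cost $1$ that ends in an absorbing state with cost $0$. The costs at $o$ and $e_k$ are $0$. Then $J^*(e_k)=0$ and $J^*(o)\leq1/2$. If $\eps<1/2$, a stationary policy that is $\eps$-optimal at every $e_k$ must always choose the path. It then has $Z_{k^2+2}\geq2^{-k}e^{\theta k^2}$ from $o$, so $J=1$ there. Hence no stationary policy is $\eps$-optimal at all states simultaneously.
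\end{exm}

\begin{thebibliography}{99}
\bibitem{AGGG19} M. Akian, S. Gaubert, J. Grand-Cl\'ement and J. Guillaud. The operator approach to entropy games. \emph{Theory Comput. Syst.} 63 (2019), 1089--1130.
\bibitem{AGKS22} X. Allamigeon, S. Gaubert, R. D. Katz and M. Skomra. Universal complexity bounds based on value iteration for stochastic mean payoff games and entropy games. arXiv:2206.09044.
\bibitem{A64} R. J. Aumann. Mixed and behavior strategies in infinite extensive games. In \emph{Advances in Game Theory}, Princeton University Press, 1964, 627--650.
\bibitem{BG14} A. Basu and M. K. Ghosh. Zero-sum risk-sensitive stochastic games on a countable state space. \emph{Stochastic Process. Appl.} 124 (2014), 961--983.
\bibitem{BR17} N. B\"auerle and U. Rieder. Zero-sum risk-sensitive stochastic games. \emph{Stochastic Process. Appl.} 127 (2017), 622--642.
\bibitem{BeRo15} H. Berestycki and L. Rossi. Generalizations and properties of the principal eigenvalue of elliptic operators in unbounded domains. \emph{Comm. Pure Appl. Math.} 68 (2015), 1014--1065.
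\bibitem{BS23} A. Bhabak and S. Saha. Zero and non-zero sum risk-sensitive semi-Markov games. arXiv:2106.04889.
\bibitem{BGV15} J. Bolte, S. Gaubert and G. Vigeral. Definable zero-sum stochastic games. \emph{Math. Oper. Res.} 40 (2015), 171--191.
\bibitem{BP73} L. D. Brown and R. Purves. Measurable selections of extrema. \emph{Ann. Statist.} 1 (1973), 902--912.
\bibitem{CH05} R. Cavazos-Cadena and D. Hern\'andez-Hern\'andez. A characterization of the optimal risk-sensitive average cost in finite controlled Markov chains. \emph{Ann. Appl. Probab.} 15 (2005), 175--212.
\bibitem{CH19} R. Cavazos-Cadena and D. Hern\'andez-Hern\'andez. The vanishing discount approach in a class of zero-sum finite games with risk-sensitive average criterion. \emph{SIAM J. Control Optim.} 57 (2019), 219--240.
\bibitem{CG25} F. Chen and X. P. Guo. Zero-sum semi-Markov games with the risk-sensitive average reward criterion. \emph{J. Optim. Theory Appl.} (2025).
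\bibitem{CGGZ25} F. Chen, X. P. Guo, X. Guo and J. Zhang. Algorithms for zero-sum stochastic games with the risk-sensitive average criterion. arXiv:2505.04546.
\bibitem{GG04} S. Gaubert and J. Gunawardena. The Perron--Frobenius theorem for homogeneous, monotone functions. \emph{Trans. Amer. Math. Soc.} 356 (2004), 4931--4950.
\bibitem{GGPP23} M. K. Ghosh, S. Golui, C. Pal and S. Pradhan. Discrete-time zero-sum games for Markov chains with risk-sensitive average cost criterion. \emph{Stochastic Process. Appl.} 158 (2023), 40--74.
\bibitem{HV75} C. J. Himmelberg and F. S. Van Vleck. Multifunctions with values in a space of probability measures. \emph{J. Math. Anal. Appl.} 50 (1975), 108--112.
\bibitem{KS81} P. R. Kumar and T. H. Shiau. Existence of value and randomized strategies in zero-sum discrete-time stochastic dynamic games. \emph{SIAM J. Control Optim.} 19 (1981), 617--634.
\bibitem{MN81} J.-F. Mertens and A. Neyman. Stochastic games. \emph{Internat. J. Game Theory} 10 (1981), 53--66.
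\bibitem{N85} A. S. Nowak. Universally measurable strategies in zero-sum stochastic games. \emph{Ann. Probab.} 13 (1985), 269--287.
\bibitem{R84} U. G. Rothblum. Multiplicative Markov decision chains. \emph{Math. Oper. Res.} 9 (1984), 6--24.
\bibitem{S53} L. S. Shapley. Stochastic games. \emph{Proc. Natl. Acad. Sci. USA} 39 (1953), 1095--1100.
\bibitem{V62} D. Vere-Jones. Geometric ergodicity in denumerable Markov chains. \emph{Quart. J. Math. Oxford} 13 (1962), 7--28.
\bibitem{V13} G. Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. \emph{Dyn. Games Appl.} 3 (2013), 172--186.
\bibitem{W00} L. Wu. Uniformly integrable operators and large deviations for Markov processes. \emph{J. Funct. Anal.} 172 (2000), 301--376.
\end{thebibliography}

\end{document}
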